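\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Cheap Equilibria in Nonatomic Neighbourhood Balancing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auger, Cohen and Lobstein proved that every neighbourhood balancing game with continuous costs has an equilibrium. We study when it has a cheap one. Suppose that a resource costs at most $T$ while its neighbours in a graph are empty, and more than $T$ once one of them carries at least the average mass. We characterize the graphs for which every such continuous game has an equilibrium of cost at most $T$; the edgeless graph gives the original theorem. For symmetric graphical games, we then determine the worst price of stability for every class of unbounded vertex-cost functions that is closed under positive multiples. For polynomials of degree at most $d\ge1$ with nonnegative coefficients, it is exactly $d+1$, even on unweighted graphs.
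\end{abstract}

\section{Introduction}

On the eve of the examinations, all the students of a music school look for a place to practise. Sharing a hall is unpleasant but bearable. Some walls, however, are so thin that a crowd on one side makes work impossible on the other. The students wander until nobody sees a better hall. They may end up with noise behind every thin wall, although leaving a few halls empty would suit everyone. Is there always a quiet arrangement that nobody wants to leave? Can one tell from the plan of the building? And how much worse than a planned arrangement can the best stable one be?

\subsection{Our results}

The \emph{Neighbourhood Balancing Games} (NBGs) of Auger, Cohen and Lobstein~\cite{ACL} describe such situations. Their existence theorem \cite[Theorem~3.1]{ACL} provides an equilibrium whenever costs are continuous, but gives no information on its cost. We strengthen its conclusion in two ways, keeping the continuity assumption.

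The first concerns general continuous games, with no symmetry or potential. The thin walls form a \emph{conflict graph} at a cost level $T$ (Subsection~\ref{sub:conflict}). Theorem~\ref{th:exist} gives a necessary and sufficient condition on this graph for an equilibrium of cost at most $T$ to be guaranteed. The condition involves only counts of stable sets, and the edgeless graph gives back the existence theorem of~\cite{ACL}.

The second concerns symmetric graphical games. Take a class of unbounded vertex-cost functions that is closed under positive multiples, and let $p$ and $q$ be the infimum and supremum of $tf(t)/\int_0^tf$ over the class. Theorem~\ref{th:pos} shows that the best factor within which some equilibrium is guaranteed to approach the optimum is
\[ \max(2,q)/\min(2,p). \]
The upper bound is a small refinement of the bound $\max(2,q)$ of~\cite{ACL}. The work lies in the matching lower bound.

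\subsection{State of the art}

Existence under continuity goes back, in wider settings, to Hartman and Stampacchia~\cite{HS} and Schmeidler~\cite{Sch}. The usual tool for locating equilibria is the fixed point index; see O'Neill~\cite{ON} and, for finite games, Govindan, Laraki and Pahl~\cite{GLP}. The closest result to our first theorem is due to Demichelis and Ritzberger~\cite{DR}: the index of an asymptotically stable component of Nash equilibria equals its Euler characteristic. The part of our theorem in which a nonzero Euler characteristic forces an equilibrium rests on the same principle. In our problem, however, this condition is not necessary. That thin parts of a polyhedron can prevent fixed points from cancelling is known in Nielsen theory (see~\cite{Kiang}), from which we also borrow the technique of gathering fixed points before removing them.

Concerning efficiency, Roughgarden and Tardos~\cite{RT} compared the social cost with the potential of Beckmann \emph{et al.}~\cite{BMW} to obtain the bound $d+1$ in selfish routing with polynomial costs of degree $d$. That bound is not tight: Roughgarden~\cite{Rou} showed that the true value is $\Theta(d/\log d)$. Chau and Sim~\cite{CS} and Perakis~\cite{Per} treated interacting resources under convexity or monotonicity assumptions, which graphical NBGs need not satisfy.

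For symmetric graphical NBGs, \cite[Subsection~3.10]{ACL} bounds the price of stability by $d+1$ and shows tightness for $d=1$. For large $d$, the best lower bound we know of is the $\Omega(d/\log d)$ inherited from routing on parallel links. We show that linear influences between resources already close this gap. Like other lower bounds on prices of stability~\cite{Ans,CGGS}, ours drives the players away from the optimum through a long sequence of profitable moves. We pass to unweighted graphs by random sampling, as is done for graphon games~\cite{PO}.

\subsection{Outline of the paper}

Section~\ref{sec:model} recalls the model and introduces conflict graphs. Section~\ref{sec:exist} proves the characterization: existence in Subsection~\ref{sub:yes}, and the converse in Subsection~\ref{sub:no}. Section~\ref{sec:pos} determines the price of stability and ends with the case of polynomials.

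\section{The games}\label{sec:model}

This section fixes the vocabulary, which follows~\cite{ACL} except for conflict graphs.

\subsection{General model}

Let $\Delta_r(n)$ be the set of nonnegative vectors $\x\in\R^n$ of sum $r>0$. An NBG $(n,r,C)$ assigns a cost function $C_i:\Delta_r(n)\to\R^+$ to each \emph{vertex} $i\in[n]$. It is \emph{continuous} if all the $C_i$ are. A vertex is \emph{charged} if $x_i>0$, and \emph{heaviest} if $x_i=\max_jx_j$. A distribution $\x$ is an \emph{equilibrium} if every charged vertex has cost $\min_jC_j(\x)$; this number is the \emph{cost of the equilibrium}. We write $\e_i$ for the unit vectors and $t_+$ for $\max(t,0)$.

\subsection{Conflict graphs}\label{sub:conflict}

A simple undirected graph $H$ on $[n]$ is a \emph{conflict graph at level $T$} for an NBG if, for all $i$ and $\x$,
\begin{itemize}
\item[(a)] $C_i(\x)\le T$ when no neighbour of $i$ is charged;
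\item[(b)] $C_i(\x)>T$ when some neighbour of $i$ has mass at least $r/n$.
\end{itemize}
An equilibrium is then called \emph{cheap} if its cost is at most $T$.

Every continuous NBG has the edgeless conflict graph at level $\max_{i,\x}C_i(\x)$. More generally, $H$ is a conflict graph at level $T$ for the costs
\[ C_i(\x)=g_i(\x)+\sum_{j\sim i}\alpha_{j,i}x_j, \]
where $\sim$ denotes adjacency in $H$, the $g_i$ take values in $[0,T]$, and $\alpha_{j,i}>nT/r$. Here a cheap equilibrium costs at most $T$ however large the weights are.

\subsection{Graphical NBGs and social costs}

A \emph{vertex-cost function} is a continuous non-decreasing $f:\R^+\to\R^+$ that is positive on $(0,\infty)$. A \emph{graphical} NBG has costs
\[ C_i(\x)=f_i(x_i)+\sum_{j\ne i}\alpha_{j,i}x_j, \]
with vertex-cost functions $f_i$ and weights $\alpha_{j,i}\ge0$. It is \emph{symmetric} if $\alpha_{i,j}=\alpha_{j,i}$, and \emph{unweighted} if all its nonzero weights are equal.

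The utilitarian and egalitarian social costs are
\[ \mathcal C_u(\x)=\frac1r\sum_ix_iC_i(\x),\qquad \mathcal C_e(\x)=\max_{i:\,x_i>0}C_i(\x). \]
We have $\mathcal C_u\le\mathcal C_e$, and at an equilibrium both equal its cost. The \emph{prices of stability} $PoS_u$ and $PoS_e$ are the least cost of an equilibrium divided by $\min\mathcal C_u$ and by $\min\mathcal C_e$, respectively. Thus $PoS_e\le PoS_u$.

\subsection{A first example: four halls in a circle}\label{sub:example}

Let $n=4$, $r=1$, $0<\eta<1$ and $M>8$. With indices modulo $4$, put
\begin{align*}
C_i(\x)&=x_i+(1-\eta)x_{i-1}+(1+\eta)x_{i+1}+(M+1)x_{i+2}\\
&=1+\eta(x_{i+1}-x_{i-1})+Mx_{i+2}.
\end{align*}
The edges $\{1,3\}$ and $\{2,4\}$ form a conflict graph at level $2$, and each $\e_i$ has social cost $1$.

Suppose that an equilibrium costs less than $M/4$. By rotation, assume $x_2\ge1/4$. Then $C_4\ge M/4$, so $x_4=0$. Next, $C_1-C_2=\eta(x_1+x_2)+(M-\eta)x_3>0$, so $x_1=0$. But then $C_3<1\le C_2$, although vertex $2$ is charged. Hence all equilibria cost at least $M/4$. So cheap equilibria may fail to exist, and an arbitrarily slight asymmetry makes the price of stability unbounded.

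\section{Cheap equilibria in general NBGs}\label{sec:exist}

In this section we find all the conflict graphs that guarantee a cheap equilibrium.

\subsection{The characterization}

Fix a graph $H$ on $[n]$. A \emph{stable set} is a nonempty set of pairwise non-adjacent vertices. For $U\subseteq[n]$, let
\[ \chi(U)=\sum_{S\subseteq U,\ S\text{ stable}}(-1)^{|S|-1}. \]
This is the Euler characteristic of the complex of stable subsets of $U$. Call $U$ \emph{saturated} if each stable triple is either contained in $U$ or disjoint from it.

\begin{theorem}\label{th:exist}
For a graph $H$ on $[n]$, the following are equivalent.
\begin{itemize}
\item[(i)] Every continuous NBG having $H$ as a conflict graph at a level $T$ has an equilibrium of cost at most $T$.
\item[(ii)] Either $\chi([n])\ne0$, or $\chi(U)<0$ for some saturated set $U$.
\end{itemize}
\end{theorem}

The edgeless graph has $\chi([n])=1$, which gives \cite[Theorem~3.1]{ACL}. The graph of Subsection~\ref{sub:example} fails (ii).

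\medskip\noindent\textbf{Remark.} The second alternative in (ii) matters even when the complex of stable sets is connected. Let the complement of $H$ consist of an octahedron $K_{2,2,2}$ and a copy of $K_{2,3}$, joined by one edge. Then $\chi([n])=2-1-1=0$. But the five vertices of $K_{2,3}$ form a saturated set with $\chi=-1$, so a cheap equilibrium is guaranteed.

\medskip
For the proof we rescale masses and translate costs so that $r=1$ and $T=0$. Costs may now be negative. A game is \emph{admissible} if it is continuous and satisfies (a) and (b). Convex combinations of admissible games are admissible.

Let $\Delta(S)$ be the face of distributions supported in $S$. Let $W_i$ consist of $i$ and its non-neighbours, and put
\[ Q_i=\{\x\in\Delta(W_i): i\text{ is heaviest}\}. \]
By (a), every equilibrium in $Q_i$ is cheap. Conversely, if $i$ is heaviest in a cheap equilibrium, then $x_i\ge1/n$. By (b) its neighbours are uncharged, so the equilibrium lies in $Q_i$.

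\subsection{The index of equilibria}

Equilibria are the fixed points of $\x\mapsto\pi(\x-C(\x))$, where $\pi$ is the Euclidean projection onto the simplex. A compact set of equilibria that is open in the set of all equilibria therefore has a fixed point \emph{index}. This remains true for costs defined only on a relatively open part of a simplex. We use three standard properties~\cite{GD}.
\begin{itemize}
\item[(I1)] The index is additive, and the empty set has index $0$.
\item[(I2)] Let $(C^t)_{t\in[0,1]}$ be a continuous family. If $E$ is a compact, relatively open subset of $\{(t,\x):\x\text{ is an equilibrium of }C^t\}$, then all slices of $E$ have the same index.
\item[(I3)] Suppose that the equilibria in the set all have support $S$ and are \emph{quasi-strict}, meaning that uncharged vertices cost strictly more than charged ones. Then the index is the Brouwer degree, around the set and within $\Delta(S)$, of the tangent field
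\[ C^S=\Big(C_j-\frac1{|S|}\sum_{l\in S}C_l\Big)_{j\in S}. \]
For a single equilibrium with $|S|=1$, it is $1$.
\end{itemize}
Property (I3) is the contraction property of the index: near these equilibria the map takes values in $\Delta(S)$, on which it equals $\x-C^S(\x)$.

We also use Hopf's degree theorem (see~\cite{Hir}) in the following form. Let $D\subset\R^k$ be a convex body and $Y:\partial D\to\R^k\setminus\{0\}$ a continuous map of degree $d$. If $d=0$, then $Y$ extends continuously to $D$ without zeros. If $k\ge2$, then $Y$ has an extension whose zeros are any prescribed nonempty finite set of interior points, with any prescribed local degrees of sum $d$. By radial truncation, the extension can be chosen with the same maximum norm as $Y$.

A \emph{sharing} is a family of integers $d_{S,i}$, for $S$ stable and $i\in S$, such that
\[ \sum_{i\in S}d_{S,i}=(-1)^{|S|-1}, \]
and such that the two values are $-1$ and $0$ when $|S|=2$. In that case we say that the pair is \emph{given} to the vertex with value $-1$. Put $d_i=\sum_{S\ni i}d_{S,i}$.

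\begin{lemma}\label{lem:ref}
For every sharing $d$ there is an admissible game $C^d$ with the following properties.
\begin{itemize}
\item It has finitely many cheap equilibria. Each is quasi-strict and has a unique heaviest vertex.
\item Its equilibria in $Q_i$ have total index $d_i$.
\item If $\{i,j\}$ is given to $i$, then $C^d_i>C^d_j$ at the midpoint $(\e_i+\e_j)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Start from the admissible game $C_i(\x)=-x_i+2n\sum_{j\sim i}x_j$. An equilibrium in $Q_i$ has cost $-x_i$, so each charged $j$ satisfies $x_j=x_i+2n\sum_{l\sim j}x_l$. Since $i$ is heaviest, the equilibrium is the uniform distribution $\x_S$ on a stable set $S$.

Conversely, at $\x_S$ the vertices of $S$ cost $-1/|S|$ and the others cost at least $0$. So $\x_S$ is a quasi-strict cheap equilibrium. On $\Delta(S)$ we have $C^S(\x)=\x_S-\x$, hence its index is $(-1)^{|S|-1}$.

For $|S|\ge2$, we modify $C^S$ inside a small ball of $\Delta(S)$ centred at $\x_S$. If $S=\{i,j\}$ is given to $i$, we shift the zero to the side $x_i>x_j$. The midpoint then lies on the side of the zero where $C_i>C_j$. If $|S|\ge3$, we use Hopf's theorem to place, for each $i\in S$, a zero of degree $d_{S,i}$ at a point where $i$ alone is heaviest.

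These changes are as small as we wish. By Tietze's theorem, they extend to small changes of $(C_j)_{j\in S}$ supported in a small neighbourhood of $\x_S$ in the whole simplex. There, the vertices of $S$ keep negative costs, remain strictly cheaper than the others, and have no neighbour of mass $1/n$ or more. So admissibility is preserved, and the equilibria in this neighbourhood are exactly the prescribed zeros.
\end{proof}

\subsection{Existence of cheap equilibria}\label{sub:yes}

Call a stable pair \emph{thin} if it lies in no stable triple.

\begin{proof}[Proof that (ii) implies (i)]
Let $C$ be admissible with no cheap equilibrium. We show that (ii) fails.

At the midpoint of a thin pair $\{i,j\}$, we have $C_i,C_j\le0$ by (a), and all other costs are positive by (b). This midpoint is not an equilibrium, so $C_i\ne C_j$ there. Give the pair to the costlier vertex, complete these choices arbitrarily into a sharing $d$, and put $C^t=(1-t)C^d+tC$. By Lemma~\ref{lem:ref}, no $C^t$ has an equilibrium at the midpoint of a thin pair.

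Let $E$ be the compact set of pairs $(t,\x)$ such that $\x$ is a cheap equilibrium of $C^t$. It is open among all equilibrium pairs. Indeed, if $(t,\x)\in E$ and $\x\in Q_i$, then the neighbours of $i$ cost strictly more than $i$ near $(t,\x)$. They are therefore uncharged in all nearby equilibria, and these are cheap by (a).

Let $U$ be saturated, and let $E_U$ be the compact part of $E$ where some heaviest vertex belongs to $U$. Suppose that a point lies in both $E_U$ and $E_{[n]\setminus U}$. Then $\x\in Q_i\cap Q_j$ with $i\in U$ and $j\notin U$. The pair $\{i,j\}$ is stable, and it is thin because $U$ is saturated. Thus $W_i\cap W_j=\{i,j\}$ and $\x$ is the midpoint, which we have excluded.

So $E_U$ is open in $E$, and (I2) applies to it. Its slice at $t=1$ is empty, hence $\sum_{i\in U}d_i=0$. The only stable sets that meet both $U$ and its complement are thin pairs. Consequently $\chi(U)$ equals the number of such pairs that are given to a vertex of $U$. This number is nonnegative, and it is zero for $U=[n]$.
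\end{proof}

\subsection{Games with no cheap equilibria}\label{sub:no}

For the converse, we first balance the indices and then remove the equilibria.

\begin{lemma}\label{lem:hall}
If (ii) fails, there is a sharing with $d_i=0$ for all $i$.
\end{lemma}

\begin{proof}
Call \emph{clusters} the classes of the equivalence relation generated by belonging to a common stable triple. The saturated sets are the unions of clusters, and every stable set other than a thin pair lies in one cluster.

Let $\tau(U)$ be the number of thin pairs contained in $U$. For a cluster $P$, put $c(P)=\chi(P)+\tau(P)\ge0$. This is the contribution to $\chi(P)$ of the stable sets that are not thin pairs. For saturated $U$,
\[ \sum_{P\subseteq U}c(P)-\tau(U)=\chi(U)\ge0, \]
with equality for $U=[n]$. Thus every family of thin pairs touches clusters whose total capacity $\sum c(P)$ is at least the size of the family. By Hall's theorem, each thin pair can be given to one of its vertices so that each cluster $P$ receives at most $c(P)$ pairs. It receives exactly $c(P)$, because the totals agree.

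Complete this into a sharing. The $d_i$ then sum to zero on each cluster. By changing the values on a stable triple, we can transfer any integer between two of its vertices. Each cluster is connected by such triples, so all the $d_i$ can be made zero.
\end{proof}

\begin{proof}[Proof that (i) implies (ii)]
Suppose that (ii) fails, and take $C^d$ with all $d_i=0$. Each $W_i$ has at least two elements, since otherwise $d_i=1$. Let $Z_i$ be the part of $Q_i$ where $i$ is not the only heaviest vertex. It contains no equilibrium, and it contains $Q_i\cap Q_j$ for $j\ne i$. We modify the costs on each $Q_i$ separately, leaving them unchanged on $Z_i$.

\emph{Step 1: gathering the equilibria near $\e_i$.} Let $\theta_t(\x)=\e_i+t(\x-\e_i)$ and $R=\theta_{1/n}(Q_i)$. Each ray from $\e_i$ into $\Delta(W_i)$ meets $Z_i$ exactly once. So we define continuous costs on $Q_i$ by
\[ C(\theta_{1/n}\x)=C^d(\x)\quad(\x\in Q_i),\qquad C(\theta_t\z)=C^d(\z)\quad(\z\in Z_i,\ 1/n\le t\le1). \]
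The maps $\theta_t$ preserve supports and create no new vertex of mass at least $1/n$. Hence (a) and (b) still hold. All equilibria now lie in $R\setminus\theta_{1/n}(Z_i)$.

On $R$, only $i$ has mass at least $1/n$, so (b) constrains only the neighbours of $i$. We leave their costs alone and consider the game restricted to $W_i$. It has the same equilibria in $R$, and their total index is $d_i=0$ by (I3).

\emph{Step 2: charging all of $W_i$.} Choose a continuous $\psi:R\to[0,1]$ that vanishes on $\theta_{1/n}(Z_i)$ and equals $1$ near the equilibria. Let $K$ exceed all differences of costs on $R$. For $0<\delta<1/2$, $t\in[0,1]$ and $j\in W_i$, put
\[ C^t_j(\x)=C_j(\x)-tK\psi(\x)(1-x_j/\delta)_+ . \]
The cost of $i$ is unchanged, as $x_i\ge1/2$ on $R$. An equilibrium of $C^t$ therefore satisfies $C_j\ge C_i$ for all $j\in W_i$, with equality if $x_j\ge\delta$. As $\delta\to0$, such points can accumulate only at equilibria of $C$.

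Fix $\delta$ so small that, for all $t$, they lie where $\psi=1$. By (I2), the equilibria of $C^1$ have total index $0$. They all have support $W_i$, since an uncharged $j$ would cost $C_j-K<C_i$.

\emph{Step 3: cancelling.} These equilibria form a compact subset of the interior of $R$ in its affine hull. Enclose them in the interior of a convex body $D$ contained in the interior of $R$. By (I3), the tangent field of $C^1$ has degree $0$ on $\partial D$. Replace it inside $D$ by an extension without zeros.

The resulting costs $\widetilde C$ have no equilibrium in $R$. Subtract $\max_{j\in W_i}(\widetilde C_j-C_j)_+$ from the costs of all vertices of $W_i$. This affects neither the equilibria of the restricted game nor the values on $\theta_{1/n}(Z_i)$. It also makes the new costs at most $C$, so (a) holds.

\emph{Step 4: extending.} We now have continuous costs on $Q=\bigcup_iQ_i$ that satisfy (a) and (b) and have no equilibrium in $Q$. For each $j$, conditions (a) and (b) concern two disjoint compact subsets of the simplex. By Tietze's theorem, extend the cost of $j$ to the first with nonpositive values, to the second with positive values, and then to the whole simplex. The game obtained is admissible. A cheap equilibrium would lie in $Q$, so there is none. Adding a constant to all costs and to $T$ makes the costs nonnegative.
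\end{proof}

\section{The price of stability of symmetric graphical NBGs}\label{sec:pos}

We now compare the cheapest equilibrium with the optimum. Subsection~\ref{sub:example} shows why symmetry is assumed.

\subsection{Statement and upper bound}

For a vertex-cost function $f$, write $F(t)=\int_0^tf$. For a nonempty class $\F$ of such functions, put
\[ p=\inf_{f\in\F,\,t>0}\frac{tf(t)}{F(t)},\qquad q=\sup_{f\in\F,\,t>0}\frac{tf(t)}{F(t)},\qquad \rho(\F)=\frac{\max(2,q)}{\min(2,p)}\in[1,\infty]. \]

\begin{theorem}\label{th:pos}
Every symmetric graphical NBG with vertex-cost functions in $\F$ satisfies $PoS_e\le PoS_u\le\rho(\F)$. If all members of $\F$ are unbounded and $\F$ is closed under positive multiples, then $\rho(\F)$ is the supremum of each of the two prices, even over unweighted games.
\end{theorem}

\begin{proof}[Proof of the upper bound]
We follow the potential argument of~\cite{ACL}, and may assume $q<\infty$. A minimizer $\x$ of
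\[ \Phi(\x)=\sum_iF_i(x_i)+\sum_{i<j}\alpha_{i,j}x_ix_j \]
is an equilibrium \cite[Propositions~3.5 and~3.6]{ACL}. Comparing term by term gives $\min(2,p)\Phi\le r\,\mathcal C_u\le\max(2,q)\Phi$. Hence $\mathcal C_u(\x)\le\rho(\F)\,\mathcal C_u(\y)$ for every $\y$.
\end{proof}

\noindent\textbf{Remark.} Unboundedness cannot simply be dropped. For constant functions $\rho=2$, yet putting all the mass on a vertex with the least constant is an optimal equilibrium.

\medskip
For the lower bound we first work with \emph{looped games}. These have total mass $1$ and costs $f_i(x_i)+\sum_ja_{i,j}x_j$, where $a$ is symmetric and nonnegative. We allow positive \emph{loops} $a_{i,i}$, and we allow $f_i=0$. Both liberties will be removed at the end.

\subsection{Chain games}

Fix an unbounded vertex-cost function $f$, and put
\[ \phi=F(1),\qquad F^*(\mu)=\max_{t\ge0}\,(\mu t-F(t)). \]
The function $F^*$ is finite, convex and non-decreasing, and it vanishes for $\mu\le0$.

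Say that $t\ge0$ \emph{responds} to $\mu$ if $f(t)\ge\mu$, with equality when $t>0$. The responses to $\mu$ are the maximizers in the definition of $F^*(\mu)$. They form a nonempty interval, the relation is preserved under limits, and every response $t$ satisfies
\begin{equation}\label{eq:sub}
F^*(\mu')\ge F^*(\mu)+t(\mu'-\mu)\qquad\text{for all }\mu'.
\end{equation}

Take $h>0$, a rational $s_0\le0$, and a positive $C^1$ function $\kappa$ on $[s_0,1]$. For a positive integer $m$ such that $ms_0$ is an integer, the \emph{chain game} is the following looped game.
\begin{itemize}
\item There are \emph{cells} $j=1,\dots,m$, with vertex-cost function $t\mapsto f(mt)$. They have no loops and no weights between them.
\item There are \emph{gates} $k=ms_0,\dots,m$, with vertex-cost function $0$. Put $b_k=1/\kappa(k/m)$. The weight between gates $k$ and $l$ is $a_{k,l}=(b_k+b_l)/2$ if $|k-l|\le1$, and $a_{k,l}=m$ otherwise. In particular, gate $k$ has loop $b_k$.
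\item The weight between cell $j$ and gate $k$ is $h(j-k)_+$.
\end{itemize}
Spreading the mass evenly over the cells has egalitarian cost $f(1)$.

Informally, mass on gate $k$ closes the cells well beyond $k$. We shall tune $\kappa$ so that the potential decreases very slowly along the chain. The mass must then travel to one end, while the ratio of social cost to potential changes.

Write $u_j/m$ for the mass on cell $j$, $w_k$ for the mass on gate $k$, and $w=\sum_kw_k$. For every integer $j$, put $y_j=h\sum_k(j-k)_+w_k$. Cell $j$ costs $f(u_j)+y_j$. So in an equilibrium of cost $\lambda$, the number $u_j$ responds to $\lambda-y_j$. If $D_k$ denotes the cost of gate $k$, then
\begin{equation}\label{eq:drift}
D_k-D_{k+1}=\frac hm\sum_{j>k}u_j+\sum_l(a_{k,l}-a_{k+1,l})w_l .
\end{equation}
The coefficient of $w_l$ is $(b_k-b_{k+1})/2=O(1/m)$ for $l\in\{k,k+1\}$. It is $m-O(1)$ for $l=k+2$, it is $-m+O(1)$ for $l=k-1$, and it is $0$ otherwise.

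Finally, consider the strictly concave function
\[ L_s(\mu)=\mu-s_+F^*(\mu)-\tfrac12\kappa(s)\mu^2. \]
Let $\lambda(s)$ be its maximizer, and put
\[ J(s)=F^*(\lambda(s))+\tfrac12\kappa'(s)\lambda(s)^2. \]

\begin{lemma}\label{lem:limit}
Fix $f,h,s_0,\kappa$, and numbers $\Lambda,B>0$ with $f(B)>\Lambda$. For a sequence $m\to\infty$, take equilibria of cost $\lambda_m\le\Lambda$, and let $k$ and $l$ be the lowest and highest charged gates. Suppose that $\lambda_m\to\lambda$, $w\to\bar w>0$ and $k/m\to s$. Then:
\begin{itemize}
\item[(1)] $\lambda=\lambda(s)$.
\item[(2)] If $s_0=0$ and $s<1$, then $J(s)\le hB$.
\item[(3)] If $l>ms_0$ throughout, then $J(s)\ge-hB$. If moreover $s<0$, then $\kappa'(s)\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) The gates at distance at least $2$ from a given charged gate carry a total mass of at most $\Lambda/m$. So if $l\ge k+3$, or if $l=k+2$ and gate $k+1$ is uncharged, then $w\le2\Lambda/m$. For large $m$ it follows that $l\le k+2$, and that some charged gate is within distance $1$ of all charged gates.

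Every $u_j$ is at most $B$. A charged cell satisfies $hw(j-l)\le y_j\le\Lambda$, so $j\le k+O(1)$. Hence the cells $j>k$ carry a mass $O(1/m)$ and contribute $O(1/m)$ to the cost of a charged gate. Taking the limit of the cost of the gate found above gives
\[ \lambda=\bar w/\kappa(s)>0. \]

For each cell $j\le k$ we have $y_j=0$, so $u_j$ responds to $\lambda_m$, and so does the average of these $u_j$. If $s>0$, this average tends to $u=(1-\bar w)/s$, which responds to $\lambda$. If $s\le0$, then $\bar w=1$, and we let $u$ be any response to $\lambda$. In both cases $1-s_+u-\kappa(s)\lambda=0$. By \eqref{eq:sub}, $\lambda$ maximizes $L_s$.

We also note that, for $k'=k+O(1)$,
\begin{equation}\label{eq:b}
\tfrac12m(b_{k'}-b_{k'+1})w^2\longrightarrow\tfrac12\kappa'(s)\lambda^2 .
\end{equation}

(2) For large $m$, gate $k+1$ exists. Gate $k$ is charged and all charged gates lie in $\{k,k+1,k+2\}$, so \eqref{eq:drift} gives
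\[ 0\ge mw(D_k-D_{k+1})\ge hw\sum_{j=k+1}^mu_j+\tfrac12m(b_k-b_{k+1})w^2 . \]
Since $y_{j+1}-y_j\le hw$, inequality \eqref{eq:sub} yields
\[ hw\,u_j\ge F^*(\lambda_m-y_j)-F^*(\lambda_m-y_{j+1}). \]
Now $y_{k+1}\le h$, and $y_{m+1}\to\infty$ because $s<1$. Telescoping, and using \eqref{eq:sub} once more, we get for large $m$
\[ hw\sum_{j>k}u_j\ge F^*(\lambda_m-h)\ge F^*(\lambda_m)-hB. \]
We conclude with \eqref{eq:b}.

(3) Gate $l$ is charged and all charged gates lie in $\{l-2,l-1,l\}$, so \eqref{eq:drift} gives
\[ 0\le mw(D_{l-1}-D_l)\le hw\sum_{j\ge l}u_j+\tfrac12m(b_{l-1}-b_l)w^2 . \]
For $j>l$ we have $y_j-y_{j-1}=hw$, and \eqref{eq:sub} yields
\[ hw\,u_j\le F^*(\lambda_m-y_{j-1})-F^*(\lambda_m-y_j). \]
These terms sum to at most $F^*(\lambda_m)$. The term $j=l$, if present, is at most $hB$. By \eqref{eq:b}, $J(s)\ge-hB$. If $s<0$, no cell is charged for large $m$, since charged cells satisfy $j\le k+O(1)$. The sum then vanishes, and we obtain $\kappa'(s)\ge0$.
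\end{proof}

The next lemma makes $J$ constant. The function $v$ plays the role of the potential along the chain.

\begin{lemma}\label{lem:kappa}
Let $v:[0,1]\to(0,\phi)$ be affine, with slope $v'$. Then
\[ \kappa(s)=\max_{\mu>0}\frac{2\,(\mu-v(s)-sF^*(\mu))}{\mu^2} \]
is positive and $C^1$ on $[0,1]$. On this interval,
\[ L_s(\lambda(s))=v(s),\qquad J(s)=-v',\qquad \lambda(0)=1/\kappa(0)=2v(0). \]
\end{lemma}

\begin{proof}
Since $F^*(f(1))=f(1)-\phi\ge0$, the value at $\mu=f(1)$ is at least $2(\phi-\max v)/f(1)^2>0$. The expression is negative for $\mu<\min v$ and is at most $2/\mu$. So the maximum is positive and is attained in a compact subset of $(0,\infty)$ that does not depend on $s$.

By the definition of $\kappa$, we have $L_s\le v(s)$, with equality exactly at the maximizing values of $\mu$. Hence the maximizer is unique and equals $\lambda(s)$. By compactness, it is continuous in $s$. The envelope theorem then shows that $\kappa$ is $C^1$, with
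\[ \kappa'(s)=-2\big(v'+F^*(\lambda(s))\big)/\lambda(s)^2. \]
This is the identity $J=-v'$. The values at $s=0$ follow by maximizing $2(\mu-v(0))/\mu^2$.
\end{proof}

\subsection{Two particular chains}

In the first chain the mass is driven from a gate to the cells. In the second it is driven from the cells to a gate.

\begin{proposition}\label{prop:up}
For $0<\Lambda<f(1)$, there is a chain game with no equilibrium of cost at most $\Lambda$, in which gate $0$ has a loop smaller than $2\phi$.
\end{proposition}

\begin{proof}
Choose $t_0\in(0,1)$ with $f(t_0)>\Lambda$. Then $\Lambda(1-t_0)+F(t_0)<\phi-2\eta$ for some $\eta>0$. It follows that
\begin{equation}\label{eq:end}
\lambda-F^*(\lambda)<\phi-2\eta\qquad\text{for all }\lambda\le\Lambda .
\end{equation}
Take $s_0=0$, $B=1$, $h<\eta$, and the function $\kappa$ given by Lemma~\ref{lem:kappa} for $v(s)=\phi-\eta-\eta s$. The loop of gate $0$ is $2(\phi-\eta)$.

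Suppose that equilibria of cost at most $\Lambda$ exist for infinitely many $m$. They satisfy $u_j<t_0$ for all $j$, so $w\ge1-t_0$. Lemma~\ref{lem:limit} therefore applies to a subsequence. If $s=1$, then $\phi-2\eta=L_1(\lambda)\le\lambda-F^*(\lambda)$, contrary to \eqref{eq:end}. If $s<1$, then $\eta=J(s)\le h$, which is also false.
\end{proof}

\begin{proposition}\label{prop:down}
Assume $f(0)<f(1)$, and let $\Lambda,\varepsilon>0$. There is a chain game with a gate $o$, of loop $\beta\in(2\phi-\varepsilon,2\phi)$, such that:
\begin{itemize}
\item at $\e_o$, every vertex other than $o$ costs more than $\beta$;
\item no equilibrium other than $\e_o$ has cost at most $\Lambda$.
\end{itemize}
\end{proposition}

\begin{proof}
For a small rational $\eta>0$, apply Lemma~\ref{lem:kappa} to $v(s)=\phi-2\eta+\eta s$. Then $J=-\eta$ on $[0,1]$, and $\kappa'(0)<0$. Put $s_0=-\eta$, and extend $\kappa$ to $[-\eta,0]$ by its tangent at $0$. Let $o$ be the lowest gate. Its loop is
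\[ \beta=\frac1{\kappa(0)+\eta|\kappa'(0)|}<2\phi. \]
As $\eta\to0$, the number $\kappa'(0)$ stays bounded and $\beta\to2\phi$. Fix $\eta$ with $\beta>2\phi-\varepsilon$, then $B$ with $f(B)>\Lambda$, and finally $h<\eta/B$.

At $\e_o$, the next gate costs more than $\beta$, because $\kappa$ decreases on $[-\eta,0]$. The other gates cost $m$, and the cells cost at least $h\eta m$. This proves the first claim for large $m$.

Suppose that the second claim fails for infinitely many $m$. Pass to a subsequence along which $w$ converges.

\emph{Case $w\to\bar w>0$.} If a gate above $o$ is charged infinitely often, apply Lemma~\ref{lem:limit}(3) to a further subsequence. It gives $-\eta\ge-hB$ when $s\ge0$, and $\kappa'(0)\ge0$ when $s<0$. Both are false. So $o$ is eventually the only charged gate. The cells then cost at least $hw\eta m>\Lambda$, and the equilibrium is $\e_o$, a contradiction.

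\emph{Case $w\to0$.} Some cell has $u_j\ge1-w$, so $\liminf\lambda_m\ge f(1)>0$. If no gate below $m$ were charged, gate $m$ would cost $b_mw<\lambda_m$. So for large $m$ there is a lowest charged gate $k<m$.

If $k\ge0$, then $f(u_{k+1})\ge\lambda_m-hw$. Since $f(0)<f(1)$, this bounds $u_{k+1}$ below by a constant $c>0$. If $k<0$, then $\sum_{j>k}u_j=m(1-w)\ge c$. In both cases \eqref{eq:drift} gives $m(D_k-D_{k+1})\ge hc-O(w)>0$, although gate $k$ is charged.
\end{proof}

\subsection{Removing loops and weights}

\begin{lemma}\label{lem:sample}
Consider a looped game with $f_i(t)=g_i(t/\mu_i)$, where $\mu_i>0$ and the $g_i$ are unbounded vertex-cost functions. Suppose that no equilibrium has cost at most $\Lambda$, and that some distribution $\y$ has $\mathcal C_e(\y)<\Lambda'$. Then both properties also hold in some unweighted symmetric graphical NBG whose vertex-cost functions are among the $g_i$.
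\end{lemma}

\begin{proof}
Let $A>\max a_{i,j}$, and let $N$ be large. Replace each $i$ by a set $V_i$ of $\lceil\mu_iN\rceil$ vertices with function $g_i$. Join distinct vertices $u\in V_i$ and $v\in V_j$ independently with probability $a_{i,j}/A$. Give each edge the weight $A/N$, and take total mass $N$.

For $u\in V_i$ and $v\in V_j$, put $E_{u,v}=A\,\mathbf 1_{u\sim v}-a_{i,j}$. We can fix the graph so that
\[ \Big|\sum_{u\in S,\,v\in S'}E_{u,v}\Big|\le N^{8/5},\qquad\Big|\sum_{u\in V_j}E_{u,v}\Big|\le N^{3/5} \]
for all vertex sets $S,S'$ and all $j,v$. Indeed, the diagonal terms are negligible. By Hoeffding's inequality, the two families of bounds fail with probabilities at most $2^{O(N)}e^{-\Omega(N^{6/5})}$ and $O(N)e^{-\Omega(N^{1/5})}$.

For a distribution $\x$, put $X_j=\frac1N\sum_{u\in V_j}x_u$. A vertex $v\in V_i$ costs
\[ g_i(x_v)+\sum_ja_{i,j}X_j+\xi_v,\qquad\text{where }\xi_v=\frac1N\sum_uE_{u,v}x_u . \]
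If the mass $Ny_i$ is spread evenly on each $V_i$, the second bound shows that this cost tends to $C_i(\y)$, uniformly in $v\in V_i$. So the egalitarian cost is eventually below $\Lambda'$.

Suppose that equilibria of cost at most $\Lambda$ exist for infinitely many $N$. Along a subsequence, their costs tend to some $\lambda\le\Lambda$ and $X\to\bar X$. The $x_v$ are uniformly bounded, because the $g_i$ are unbounded. Splitting the vertices according to the sign of $\xi_v$, the first bound gives $\sum_v|\xi_v|=O(N^{3/5})$. So all but $o(N)$ vertices are \emph{typical}, meaning that $|\xi_v|\le N^{-1/5}$.

The average mass on $V_i$ tends to $t_i=\bar X_i/\mu_i$. Put $\sigma_i=\lambda-\sum_ja_{i,j}\bar X_j$.
\begin{itemize}
\item If $g_i(t_i)<\sigma_i$, choose $\delta>0$ with $g_i(t_i+\delta)<\sigma_i$. No vertex costs less than the equilibrium, so eventually every typical vertex of $V_i$ has mass above $t_i+\delta$.
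\item If $t_i>0$ and $g_i(t_i)>\sigma_i$, choose $\delta\in(0,t_i)$ with $g_i(t_i-\delta)>\sigma_i$. No charged vertex costs more than the equilibrium, so eventually every typical vertex of $V_i$ has mass below $t_i-\delta$.
\end{itemize}
Both conclusions contradict the limit of the average. Hence $g_i(t_i)\ge\sigma_i$, with equality if $t_i>0$. This says that $\bar X$ is an equilibrium of the looped game of cost $\lambda\le\Lambda$, a contradiction.
\end{proof}

\subsection{The lower bound}

\begin{proof}[End of the proof of Theorem~\ref{th:pos}]
Call $t\mapsto f(ct)$, with $c>0$, a \emph{dilation} of $f$. Choose dilations $f$ and $g$ of members of $\F$, and put $\phi=\int_0^1f$ and $\gamma=\int_0^1g$. We can make $f(1)/\phi$ approach $q$ and $g(1)/\gamma$ approach $p$.

We may assume $g(0)<g(1)$. Otherwise $g(1)/\gamma=1$, and we dilate $g$ so that its initial constant part ends just before $1$. The ratio then stays arbitrarily close to $1$.

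We build a looped game, a distribution $\y$ and a number $\Lambda$ such that no equilibrium costs at most $\Lambda$, and $\Lambda/\mathcal C_e(\y)$ exceeds any prescribed number below $\rho(\F)$.

\emph{Case when $p\ge2$.} Apply Proposition~\ref{prop:up} to $f$ with $\Lambda$ close to $f(1)$. Put all the mass on gate $0$, at a cost below $2\phi$. This gives the ratio $q/2$.

\emph{Case when $q\le2$.} Apply Proposition~\ref{prop:down} to $g$ with threshold $2\gamma$. Every equilibrium costs at least $\beta$, which is close to $2\gamma$. Take $\Lambda$ just below $\beta$, and spread the mass evenly on the cells, at cost $g(1)$. This gives the ratio $2/p$.

\emph{Case when $p<2<q$.} Let $G_2$ be given by Proposition~\ref{prop:up} for $f$, with threshold $\Lambda_2$ close to $f(1)$ and loop $\beta_2<2\phi$ at gate $0$. Let $G_1$ be given by Proposition~\ref{prop:down} for $g$, with threshold $2\gamma\Lambda_2/\beta_2$ and loop $\beta_1$ just below $2\gamma$.

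Multiply all costs of $G_2$ by $\beta_1/\beta_2$. Its threshold becomes $\Lambda=\beta_1\Lambda_2/\beta_2$, which is below that of $G_1$. Its gate $0$ now has the same loop as the gate $o$ of $G_1$, and we identify these two vertices. Join every other vertex of $G_1$ to every other vertex of $G_2$ with weight $M$.

Suppose that an equilibrium of cost at most $\Lambda$ exists for arbitrarily large $M$. Let $X_1$ and $X_2$ be its masses on $G_1-o$ and $G_2-o$. If $X_1=0$, it is an equilibrium of $G_2$, which is impossible. If $X_2=0$, it is an equilibrium of $G_1$, hence equals $\e_o$, and again $X_1=0$. So both masses are positive, which forces $X_1,X_2\le\Lambda/M$. The equilibria thus tend to $\e_o$. But near $\e_o$, every vertex of $G_1-o$ costs more than $o$, whatever the value of $M$. This contradicts $X_1>0$.

The even distribution on the cells of $G_1$ still costs $g(1)$, and
\[ \frac{\Lambda}{g(1)}>\frac{\beta_1}{g(1)}\cdot\frac{\Lambda_2}{2\phi}. \]
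This gives the ratio $(2/p)(q/2)=q/p$.

In all three cases, fix $\Lambda'$ just above $\mathcal C_e(\y)$. Replace the zero functions of the gates by $\delta f_0$, for any $f_0\in\F$. For small $\delta>0$, we still have $\mathcal C_e(\y)<\Lambda'$. There is also still no equilibrium of cost at most $\Lambda$, since a limit of such equilibria as $\delta\to0$ would be one for $\delta=0$.

All vertex-cost functions are now dilations of members of $\F$. Lemma~\ref{lem:sample} yields an unweighted symmetric game over $\F$ with $PoS_u\ge PoS_e\ge\Lambda/\Lambda'$.
\end{proof}

\subsection{The case of polynomials and powers}

\begin{corollary}\label{cor:poly}
For symmetric graphical NBGs, the supremum of either price of stability has the following values.
\begin{itemize}
\item[(1)] For polynomials of degree at most $d\ge1$ with nonnegative coefficients, it is $d+1$. Unweighted games using only $t^d$ and $1+t^d$ approach this value.
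\item[(2)] For such polynomials without constant term, it is $(d+1)/2$.
\item[(3)] If all vertices have the function $t^d$, for a real $d>0$, it is $\max\big(\frac{d+1}2,\frac2{d+1}\big)$, also for unweighted games.
\end{itemize}
\end{corollary}

\begin{proof}
The pair $(p,q)$ equals $(1,d+1)$, $(2,d+1)$ and $(d+1,d+1)$, respectively. This gives the upper bounds.

For the lower bound in (1), run the preceding proof with $f(t)=f_0(t)=t^d$ and $g(t)=1+(ct)^d$, where $c\to0$. The function $g$ is never multiplied by a constant, and a positive multiple of $t^d$ is a dilation of $t^d$. So Lemma~\ref{lem:sample} needs only the two stated functions. For (3), take $f=g=f_0=t^d$. The lower bound in (2) follows from (3).
\end{proof}

The table compares these values with those of~\cite{ACL}. Our values are suprema, and the games that we construct to approach them have a growing number of vertices.

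\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Vertex-cost functions & Bound in~\cite{ACL} & Exact value\\
\hline\hline
unbounded, closed under positive multiples & $\max(2,q)$ & $\max(2,q)/\min(2,p)$\\
\hline
polynomials as in (1) & $d+1$, shown tight for $d=1$ & $d+1$\\
\hline
polynomials as in (2) & $d+1$, and $1$ for $d=1$ & $(d+1)/2$\\
\hline
$t^d$ with $0<d<1$ & $2$ & $2/(d+1)$\\
\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{ACL} D.~Auger, J.~Cohen, A.~Lobstein. Nonatomic non-cooperative neighbourhood balancing games. \emph{Fundamenta Informaticae} 191(3--4), 2024. arXiv:2303.08507.

\bibitem{HS} P.~Hartman, G.~Stampacchia. On some non-linear elliptic differential-functional equations. \emph{Acta Mathematica} 115, 1966.

\bibitem{Sch} D.~Schmeidler. Equilibrium points of nonatomic games. \emph{Journal of Statistical Physics} 7, 1973.

\bibitem{ON} B.~O'Neill. Essential sets and fixed points. \emph{American Journal of Mathematics} 75, 1953.

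\bibitem{GLP} S.~Govindan, R.~Laraki, L.~Pahl. O'Neill's theorem for games. arXiv:2312.03392, 2023.

\bibitem{DR} S.~Demichelis, K.~Ritzberger. From evolutionary to strategic stability. \emph{Journal of Economic Theory} 113, 2003.

\bibitem{Kiang} T.-H.~Kiang. \emph{The Theory of Fixed Point Classes}. Springer, 1989.

\bibitem{RT} T.~Roughgarden, \'E.~Tardos. How bad is selfish routing? \emph{Journal of the ACM} 49, 2002.

\bibitem{BMW} M.~Beckmann, C.~B.~McGuire, C.~B.~Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem{Rou} T.~Roughgarden. The price of anarchy is independent of the network topology. \emph{Journal of Computer and System Sciences} 67, 2003.

\bibitem{CS} C.~K.~Chau, K.~M.~Sim. The price of anarchy for non-atomic congestion games with symmetric cost maps and elastic demands. \emph{Operations Research Letters} 31, 2003.

\bibitem{Per} G.~Perakis. The ``price of anarchy'' under nonlinear and asymmetric costs. \emph{Mathematics of Operations Research} 32, 2007.

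\bibitem{Ans} E.~Anshelevich, A.~Dasgupta, J.~Kleinberg, \'E.~Tardos, T.~Wexler, T.~Roughgarden. The price of stability for network design with fair cost allocation. \emph{SIAM Journal on Computing} 38, 2008.

\bibitem{CGGS} G.~Christodoulou, M.~Gairing, Y.~Giannakopoulos, P.~G.~Spirakis. The price of stability of weighted congestion games. \emph{SIAM Journal on Computing} 48, 2019.

\bibitem{PO} F.~Parise, A.~Ozdaglar. Graphon games: a statistical framework for network games and interventions. \emph{Econometrica} 91, 2023.

\bibitem{GD} A.~Granas, J.~Dugundji. \emph{Fixed Point Theory}. Springer, 2003.

\bibitem{Hir} M.~W.~Hirsch. \emph{Differential Topology}. Springer, 1976.

\end{thebibliography}

\end{document}
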